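\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\EB}{\mathrm{EB}}
\newcommand{\Sy}{\mathrm{Sy}}
\newcommand{\F}{\mathcal F}
\newcommand{\Fb}{\overline{\mathcal F}}
\newcommand{\dto}{\overset{d}{\to}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cond}{cond}

\title{A Short Proof of the Asymptotic Normality of the EB and SURE Hyper-parameter Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Ju, Chen, Mu and Ljung on kernel-based regularization: the hyper-parameter estimators given by empirical Bayes (EB) and by Stein's unbiased risk estimator (SURE) are asymptotically normal, with explicit covariance matrices. First, we write each cost as a function that does not depend on the sample size, evaluated at a statistic of fixed dimension. Then we linearize the gradient of that function at a single point. This treats both estimators at once, with no theorem on extremum estimators, no uniform convergence of Hessians and no moment computation. For ridge regression, we recover the limit $1/n^2$ of the ratio of the two variances as the regression matrix becomes ill-conditioned, where $n$ is the model order, and we state exactly when this limit holds.
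\end{abstract}

\section{INTRODUCTION}

Kernel-based regularization is now a standard tool in system identification \cite{PDCDL2014}. Prior knowledge enters through a kernel matrix, whose hyper-parameter is then tuned on the data. Two common tuning rules are empirical Bayes (EB) and Stein's unbiased risk estimator for output prediction (SURE).

Mu, Chen and Ljung \cite{MCL2018} found the limits of both hyper-parameter estimators. Ju, Chen, Mu and Ljung \cite[Theorems 3 and 4]{JCML2020} proved that both are asymptotically normal, and used the covariance matrices to explain why SURE suffers more from an ill-conditioned regression matrix. Their proof checks, once for each estimator, the six hypotheses of a theorem on extremum estimators \cite[Theorem 4.1.3]{Amemiya1985}. This takes uniform convergence of the costs and their Hessians, term-by-term expansions of the gradients, and moments of Gaussian quadratic forms, while consistency is quoted from \cite{MCL2018}. The EB result was extended in \cite{JMLC2023} to filtered white noise inputs and an estimated noise variance, building on separate limit results for an inverse matrix and its derivatives \cite[Theorem 7]{Tutorial}. Further work treats generalized cross validation \cite{JCML2021}, SURE \cite{JCML2022} and a family of estimators linking EB with SURE \cite{ZCM2024}.\footnote{Our comparison of proofs is with \cite{JCML2020} and with the preparatory results of \cite{JMLC2023,Tutorial}. We have not examined the proofs in \cite{JCML2021,JCML2022,ZCM2024}.}

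The length of the argument in \cite{JCML2020} raises two questions:
\begin{enumerate}
\item can one argument give both limit laws, together with consistency?
\item can it avoid estimating the derivatives of the finite-sample costs?
\end{enumerate}

We answer both in the affirmative. Each cost can be written as $f(\eta,z_N)$, where $\eta$ is the hyper-parameter, $f$ is a fixed smooth function, and the statistic $z_N$ carries both the data and the sample size $N$. It then suffices to show that the minimizer of $f(\cdot,z)$ is differentiable at the limit of $z_N$. This is a deterministic fact, and its proof takes two paragraphs.

The ingredients are not new. The reduced costs come from \cite{MCL2018}, and we derive them again for completeness. Linearizing an implicitly defined statistic is a classical form of the delta method \cite{BG1989}, \cite[Chapter 3]{vdV1998}. Our deterministic step joins the usual compactness argument for minimizers to the differentiability part of the proof of the implicit function theorem. Closest in viewpoint is \cite{JWH2025}, which studies mean square errors by regarding the hyper-parameter estimate as a function of the least squares estimate and, in its Remark 4, of the inverse Gram matrix as well; see also \cite{JWHWH2026} and \cite[Remark 2]{CZ2026}. In the general theorem of \cite{JWH2025} that function varies with $N$, and the convergence of its value and derivative is a hypothesis (Assumption 3 there). Our contribution is to move all dependence on $N$ into $z_N$, and to show that the whole theorem of \cite{JCML2020} then reduces to one linearization.

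Section II sets up the model, and Section III gives the estimators and assumptions. Section IV discusses the cost functions. Section V states the main theorem and its ridge regression corollary, and Section VI concludes. The proofs are in Appendix A, and the one auxiliary lemma is in Appendix B.

\section{Regularized Least Squares Estimation}

We consider the linear regression model
\begin{align}
Y=\Phi\theta_0+V,
\end{align}
where $Y\in\R^N$ is the output, $\Phi\in\R^{N\times n}$ has full column rank, $\theta_0\in\R^n$ is the true parameter, and $V$ is white noise with variance $\sigma^2>0$. The order $n$ is fixed. With $G=\Phi^T\Phi$, the least squares estimator and the regularized estimator are
\begin{align}
\hat\theta&=G^{-1}\Phi^TY,\\
\hat\theta^{\mathrm R}&=P\Phi^TQ^{-1}Y,\qquad Q=\Phi P\Phi^T+\sigma^2I_N,
\end{align}
where $P$ is the kernel matrix.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. The eigenvalues of a positive definite matrix are $\lambda_1\geq\dots\geq\lambda_n$, and its condition number is $\cond=\lambda_1/\lambda_n$. Convergence in distribution as $N\to\infty$ is written $\dto$, and $O_p$, $o_p$ have their usual meanings.

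\begin{assumption}\label{a:data}
{\it $V\sim\mathcal N(0,\sigma^2I_N)$ is independent of $\Phi$, which may be deterministic, and $G/N\to\Sigma\succ0$ almost surely.}
\end{assumption}

\section{Kernel Matrix and Hyper-parameter Estimation}

\subsection{Kernel Matrix}

The kernel matrix $P=P(\eta)$ depends on a hyper-parameter $\eta\in\Omega\subset\R^p$. We write $\partial_k=\partial/\partial\eta_k$ and $\partial_{kl}=\partial_k\partial_l$.

\begin{assumption}\label{a:kernel}
{\it $P(\eta)$ is positive definite and continuous on $\Omega$, and twice continuously differentiable in its interior.}
\end{assumption}

\subsection{Hyper-parameter Estimation}

The estimators $\hat\eta_{\EB}$ and $\hat\eta_{\Sy}$ are any measurable minimizers over $\Omega$ of
\begin{align}
\F_{\EB}&=Y^TQ^{-1}Y+\log\det Q,\\
\F_{\Sy}&=\|Y-\Phi\hat\theta^{\mathrm R}\|^2+2\sigma^2\Tr(\Phi P\Phi^TQ^{-1}).
\end{align}
They need only exist with probability tending to one. The associated limit costs are
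\begin{align}
W_b&=\theta_0^TM_b\theta_0+\log\det P,\label{eq:Wb}\\
W_y&=\theta_0^TM_y\theta_0-2\sigma^4\Tr(\Sigma^{-1}P^{-1}),\label{eq:Wy}
\end{align}
where
\begin{align}
M_b=P^{-1},\qquad M_y=\sigma^4P^{-1}\Sigma^{-1}P^{-1}.
\end{align}
Let $\eta_b^*$ and $\eta_y^*$ minimize $W_b$ and $W_y$ over $\Omega$. In statements that apply to either method, we drop the subscripts and write $\hat\eta$, $\eta^*$, $W$ and $M$.

\begin{assumption}\label{a:hess}
{\it $\eta^*$ is an interior point of $\Omega$, and the Hessian of $W$ at $\eta^*$ is invertible.}
\end{assumption}

\begin{assumption}\label{a:loc}
{\it There is a compact set $K\subset\Omega$, containing no minimizer of $W$ other than $\eta^*$, such that $\Prob(\hat\eta\in K)\to1$.}
\end{assumption}

\begin{remark}
{\it These assumptions ask for nothing beyond what is used in \cite{JCML2020}. The proofs there use the Gaussian law of $\hat\theta$ given $\Phi$ and the smoothness of $P$, and the statements contain the inverse Hessians. Assumption \ref{a:loc} holds in each of the following cases.
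\begin{itemize}
\item $\hat\eta\to\eta^*$ in probability, which \cite{JCML2020} takes from \cite{MCL2018}. Let $K$ be a small closed ball around $\eta^*$, which is an isolated minimizer by Assumption \ref{a:hess}.
\item $\Omega$ is compact and $\eta^*$ is unique, as in \cite{JMLC2023}. Let $K=\Omega$. Consistency is then part of what we prove.
\end{itemize}
By the first case, Assumption \ref{a:loc} is also necessary for $\sqrt N(\hat\eta-\eta^*)$ to have a limit law.}
\end{remark}

\begin{remark}
{\it Assumption \ref{a:loc} does not follow from the others. Take $n=1$, $\theta_0=1$, $G=N$, $\Omega=\R$ and $P(\eta)=1+\eta/(1+\eta^2)$. Both limit costs have the unique, nondegenerate minimizer $\eta^*=0$. By \eqref{eq:Feb} and \eqref{eq:Fsy} below, both costs are smallest when $P(\eta)$ is the point of $[1/2,3/2]$ nearest to $\hat\theta^2-\sigma^2/N$, and almost surely this point is not $1$. Since $P(\eta)=P(1/\eta)$, the minimizer can be chosen with $|\hat\eta|\geq1$ for every $N$.}
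\end{remark}

\section{Effects of $\cond(\Phi^T\Phi)$ on the Cost Functions}

Let $S=P+\sigma^2G^{-1}$ and $\Gamma_N=NG^{-1}$. By Lemma \ref{l:red} in Appendix B, $\F_{\EB}$ and $\F_{\Sy}$ have the same minimizers as
\begin{align}
\Fb_{\EB}&=\hat\theta^TS^{-1}\hat\theta+\log\det S,\label{eq:Feb}\\
\Fb_{\Sy}&=\sigma^4\big[\hat\theta^TS^{-1}\Gamma_NS^{-1}\hat\theta-2\Tr(\Gamma_NS^{-1})\big].\label{eq:Fsy}
\end{align}
The main theorem needs nothing else from this section. For completeness, we also record the finite-sample bounds of \cite[Theorems 1 and 2]{JCML2020} as a single inequality. Its proof is the telescoping argument of that paper, written once. Put
\begin{gather*}
\tau=\|\theta_0\|,\quad \gamma=\|G^{-1}\|,\quad \epsilon=\gamma\|\Phi^TV\|,\quad \kappa=\|\Sigma^{-1}\|,\\
s=\|S^{-1}\|,\quad q=\|P^{-1}\|,\\
\alpha=\sigma^2\gamma sq,\quad \beta=N\gamma\kappa\|G/N-\Sigma\|.
\end{gather*}

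\begin{proposition}\label{p:cost}
{\it For every $P\succ0$,
\begin{align*}
|\Fb_{\EB}-W_b|\leq{}&\tau\epsilon(s+q)+s\epsilon^2+\tau(\tau+\epsilon)\alpha+\sigma^2\gamma q,\\
\sigma^{-4}|\Fb_{\Sy}-W_y|\leq{}&\tau\epsilon(N\gamma s^2+\kappa q^2)+N\gamma s^2\epsilon^2\\
&+\tau(\tau+\epsilon)\big[\alpha(N\gamma s+\kappa q)+\beta sq\big]\\
&+2(\beta q+N\gamma\alpha).
\end{align*}}
\end{proposition}

To expose the condition numbers, use $\|X^{-1}\|\leq\sqrt n\cond(X)/\lambda_1(X)$ for $X\succ0$, and count $\cond(\Sigma)$ as $\cond(G)$. The terms of order $N^{-1/2}$, $N^{-1}$ and $N^{-3/2}$ that do not involve $\beta$ then carry the greatest powers $1,2,2$ of $\cond(G)$ for EB, and $2,3,3$ for SURE, as in \cite[Table I]{JCML2020}.

\section{Effects of $\cond(\Phi^T\Phi)$ on the Hyper-parameter Estimators}

The main theorem consists of Theorems 3 and 4 of \cite{JCML2020}.

\begin{theorem}\label{t:main}
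{\it Let Assumptions \ref{a:data}--\ref{a:loc} hold for the method considered.

(a) For EB,
\begin{align}
\sqrt N(\hat\eta_{\EB}-\eta_b^*)\dto\mathcal N(0,A_b^{-1}B_bA_b^{-1}),
\end{align}
where, with all terms evaluated at $\eta_b^*$,
\begin{align*}
(A_b)_{kl}={}&\theta_0^T(\partial_{kl}P^{-1})\theta_0+\Tr[(\partial_lP^{-1})\partial_kP]\\
&+\Tr(P^{-1}\partial_{kl}P),\\
(B_b)_{kl}={}&4\sigma^2\theta_0^T(\partial_kP^{-1})\Sigma^{-1}(\partial_lP^{-1})\theta_0.
\end{align*}

(b) For SURE, suppose also that $\|G/N-\Sigma\|=O_p(\delta_N)$ with $\delta_N=o(N^{-1/2})$. Then
\begin{align}
\sqrt N(\hat\eta_{\Sy}-\eta_y^*)\dto\mathcal N(0,C_y^{-1}D_yC_y^{-1}),
\end{align}
where, with all terms evaluated at $\eta_y^*$,
\begin{align*}
(C_y)_{kl}={}&2\sigma^4\big\{\theta_0^T(\partial_lP^{-1})\Sigma^{-1}(\partial_kP^{-1})\theta_0\\
&\qquad+\theta_0^TP^{-1}\Sigma^{-1}(\partial_{kl}P^{-1})\theta_0\\
&\qquad-\Tr(\Sigma^{-1}\partial_{kl}P^{-1})\big\},\\
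(D_y)_{kl}={}&4\sigma^{10}\theta_0^TU_k\Sigma^{-1}U_l\theta_0,\\
U_k={}&P^{-1}\Sigma^{-1}(\partial_kP^{-1})+(\partial_kP^{-1})\Sigma^{-1}P^{-1}.
\end{align*}}
\end{theorem}

\begin{remark}
{\it The proof uses Assumption \ref{a:data} only to obtain \eqref{eq:z}. It therefore covers non-Gaussian noise whenever $G/N\to\Sigma$ in probability and $\sqrt N(\hat\theta-\theta_0)\dto\mathcal N(0,\sigma^2\Sigma^{-1})$. It also shows the role of $\delta_N$. For any $\delta_N\to0$, the expansion \eqref{eq:lin} gives
\begin{align*}
\hat\eta_{\Sy}-\eta_y^*={}&-C_y^{-1}\big[J_\theta(\hat\theta-\theta_0)+L(\Gamma_N-\Sigma^{-1})\big]\\
&+o_p(N^{-1/2}+\delta_N).
\end{align*}
Here the $k$th row of $J_\theta$ is $2\sigma^4\theta_0^TU_k$, and $L(X)$ is the gradient at $\eta_y^*$ of $W_y$ with $X$ in place of $\Sigma^{-1}$. The condition in (b) makes the term in $L$ negligible. EB has no such term.}
\end{remark}

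The two covariances are easiest to compare for ridge regression, as in \cite[Corollary 1]{JCML2020}.

\begin{corollary}\label{c:ridge}
{\it Let $P=\eta I_n$, $n\geq2$ and $\theta_0\neq0$.

(i) Under the hypotheses of Theorem \ref{t:main}, the limiting variances for EB and SURE are
\begin{align}
v_b=\frac{4\sigma^2}{n^2}\theta_0^T\Sigma^{-1}\theta_0,\quad
v_y=\frac{4\sigma^2\theta_0^T\Sigma^{-3}\theta_0}{(\Tr\Sigma^{-1})^2}.
\end{align}

(ii) Let $\lambda_n(\Sigma)\to0$, while the other eigenvalues and the orthonormal eigenvectors $u_1,\dots,u_n$ of $\Sigma$ stay fixed. Then $v_b/v_y\to1/n^2$ if $u_n^T\theta_0\neq0$, and $v_b/v_y\to\infty$ otherwise.

(iii) If $\Omega=(0,\infty)$, then Assumptions \ref{a:kernel}--\ref{a:loc} follow from Assumption \ref{a:data} for both methods.}
\end{corollary}

The condition $u_n^T\theta_0\neq0$ is not stated in \cite{JCML2020}, but the last step of the proof there uses it. SURE thus pays the factor $n^2$ exactly when the true parameter has a component in the poorly excited direction.

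\section{CONCLUSIONS}

We have given one elementary proof of the limit laws of the EB and SURE hyper-parameter estimators. It rests on two facts.
\begin{enumerate}
\item Both costs depend on the data and on $N$ only through a statistic of fixed dimension, and both minimizers are differentiable at the limit of that statistic.
\item Only the least squares component of the statistic fluctuates on the scale $N^{-1/2}$. Each limit law is therefore a linear image of $\mathcal N(0,\sigma^2\Sigma^{-1})$. The linear map involves $\Sigma^{-1}$ for SURE but not for EB, which accounts for their different sensitivity to ill-conditioning.
\end{enumerate}

\section*{APPENDIX A}
\setcounter{subsection}{0}

This appendix proves Proposition \ref{p:cost}, Theorem \ref{t:main} and Corollary \ref{c:ridge}. The last two do not use the first.

\subsection{Proof of Proposition \ref{p:cost}}

Let $e=\hat\theta-\theta_0=G^{-1}\Phi^TV$, so that $\|e\|\leq\epsilon$. The identity $X^{-1}-Z^{-1}=X^{-1}(Z-X)Z^{-1}$ gives $\|S^{-1}-P^{-1}\|\leq\alpha$ and $\|\Gamma_N-\Sigma^{-1}\|\leq\beta$. For symmetric $X$ and $Z$,
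\begin{align*}
\hat\theta^TX\hat\theta-\theta_0^TZ\theta_0={}&e^T(X+Z)\theta_0+e^TXe\\
&+\theta_0^T(X-Z)\hat\theta.
\end{align*}
For EB, take $X=S^{-1}$ and $Z=P^{-1}$. For SURE, take $X=S^{-1}\Gamma_NS^{-1}$ and $Z=P^{-1}\Sigma^{-1}P^{-1}$, where changing one factor at a time gives $\|X-Z\|\leq\alpha N\gamma s+q\beta s+q\kappa\alpha$. Taking norms yields the first three terms of each bound. The last terms come from
\begin{gather*}
0\leq\log\det(P^{-1}S)\leq\sigma^2\Tr(P^{-1}G^{-1})\leq\sigma^2\gamma q,\\
|\Tr(\Gamma_NS^{-1}-\Sigma^{-1}P^{-1})|\leq\beta q+N\gamma\alpha,
\end{gather*}
which use $\log(1+x)\leq x$ and $|\Tr(XZ)|\leq\|X\|\|Z\|$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t:main}}

\noindent\underline{Step 1: one function for all $N$.}
Let $z=(\theta,X,\Gamma)$, where $\theta\in\R^n$ and $X,\Gamma$ are symmetric $n\times n$ matrices. Wherever $P(\eta)+X\succ0$, put $\Lambda=(P(\eta)+X)^{-1}$ and
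\begin{align*}
f(\eta,z)=\begin{cases}
\theta^T\Lambda\theta-\log\det\Lambda&\text{for EB},\\
\sigma^4[\theta^T\Lambda\Gamma\Lambda\theta-2\Tr(\Gamma\Lambda)]&\text{for SURE}.
\end{cases}
\end{align*}
Let
\begin{align*}
z_N=(\hat\theta,\sigma^2G^{-1},\Gamma_N),\qquad z_0=(\theta_0,0,\Sigma^{-1}).
\end{align*}
For EB, the third coordinate is omitted throughout. Then $f(\cdot,z_0)=W$, and by \eqref{eq:Feb} and \eqref{eq:Fsy}, $\hat\eta$ minimizes $f(\cdot,z_N)$.

Given $\Phi$, the vector $\sqrt N(\hat\theta-\theta_0)$ has the law $\mathcal N(0,\sigma^2\Gamma_N)$. Its characteristic function $\E\exp(-\sigma^2u^T\Gamma_Nu/2)$ tends to $\exp(-\sigma^2u^T\Sigma^{-1}u/2)$ by bounded convergence. Moreover, $G^{-1}=O_p(1/N)$, and in case (b),
\begin{align*}
\Gamma_N-\Sigma^{-1}=\Gamma_N(\Sigma-G/N)\Sigma^{-1}=o_p(N^{-1/2}).
\end{align*}
Hence
\begin{align}\label{eq:z}
\sqrt N(z_N-z_0)\dto(\xi,0,0),\quad\xi\sim\mathcal N(0,\sigma^2\Sigma^{-1}).
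\end{align}

\smallskip
\noindent\underline{Step 2: linearization of the minimizer.}
This step is deterministic. Since $f$ is a smooth function of $(P(\eta),z)$, it is continuous, and $g=\nabla_\eta f$ is differentiable at $(\eta^*,z_0)$. Let $H$ and $J$ be the derivatives of $g$ at that point with respect to $\eta$ and $z$. Then $H$ is the Hessian of $W$ at $\eta^*$, so it is invertible. Call a pair $(\eta,z)$ \emph{optimal} if $X\succeq0$, $\eta\in K$, and $\eta$ minimizes $f(\cdot,z)$ over $\Omega$. We claim that, over all optimal pairs, as $z\to z_0$,
\begin{align}\label{eq:lin}
\eta-\eta^*=-H^{-1}J(z-z_0)+o(\|z-z_0\|).
\end{align}

Take any sequence of optimal pairs with $z\to z_0$. Passing to the limit in $f(\eta,z)\leq f(\eta^*,z)$ shows that every limit point of the $\eta$'s is a minimizer of $W$ lying in $K$, and so equals $\eta^*$. Since $K$ is compact, $\eta\to\eta^*$.

Thus $\eta$ is eventually an interior point of $\Omega$, and then $g(\eta,z)=0=g(\eta^*,z_0)$. With $h=\eta-\eta^*$ and $w=z-z_0$, the definition of the derivative gives
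\begin{align*}
0=Hh+Jw+o(\|h\|+\|w\|).
\end{align*}
Multiplying by $H^{-1}$, we eventually have $\|h\|\leq\|H^{-1}Jw\|+(\|h\|+\|w\|)/2$. So $\|h\|=O(\|w\|)$, the remainder is $o(\|w\|)$, and \eqref{eq:lin} follows.

\smallskip
\noindent\underline{Step 3: the limit law.}
By Assumption \ref{a:loc}, the pair $(\hat\eta,z_N)$ is optimal with probability tending to one. By \eqref{eq:z}, $z_N-z_0=O_p(N^{-1/2})$. Therefore \eqref{eq:lin} and Slutsky's theorem give
\begin{align}\label{eq:law}
\sqrt N(\hat\eta-\eta^*)&=-H^{-1}J\sqrt N(z_N-z_0)+o_p(1)\nonumber\\
&\dto-H^{-1}J_\theta\xi,
\end{align}
where $J_\theta$ is the block of $J$ that acts on $\theta$.

At $X=0$ and $\Gamma=\Sigma^{-1}$, the function $f$ is $\theta^TM\theta$ plus a term free of $\theta$. So the $k$th row of $J_\theta$ is $2\theta_0^T\partial_kM$, and the covariance matrix of $J_\theta\xi$ has the entries
\begin{align*}
4\sigma^2\theta_0^T(\partial_kM)\Sigma^{-1}(\partial_lM)\theta_0.
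\end{align*}
This matrix is $B_b$ or $D_y$, because $\partial_kM_b=\partial_kP^{-1}$ and $\partial_kM_y=\sigma^4U_k$. Finally, applying $\partial_l$ to
\begin{align*}
\partial_kW_b&=\theta_0^T(\partial_kP^{-1})\theta_0+\Tr(P^{-1}\partial_kP),\\
\frac{\partial_kW_y}{2\sigma^4}&=\theta_0^TP^{-1}\Sigma^{-1}(\partial_kP^{-1})\theta_0-\Tr(\Sigma^{-1}\partial_kP^{-1})
\end{align*}
shows that $H$ is $A_b$ or $C_y$, respectively. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{c:ridge}}

(i) At $X=0$ and $\Gamma=\Sigma^{-1}$, we have
\begin{align}\label{eq:ridge}
g=c(\eta)\,(\eta\Tr R-\theta^TR\theta),
\end{align}
with $R=I_n$, $c=\eta^{-2}$ for EB, and $R=\Sigma^{-1}$, $c=2\sigma^4\eta^{-3}$ for SURE. Hence $\eta^*=\theta_0^TR\theta_0/\Tr R$, $H=c(\eta^*)\Tr R>0$, and $-H^{-1}J_\theta=2\theta_0^TR/\Tr R$. By \eqref{eq:law}, the limiting variance is $4\sigma^2\theta_0^TR\Sigma^{-1}R\theta_0/(\Tr R)^2$.

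(ii) With $\Pi=\lambda_n(\Sigma)\Sigma^{-1}$,
\begin{align*}
\frac{v_b}{v_y}=\frac{(\Tr\Pi)^2}{n^2}\,\frac{\theta_0^T\Pi\theta_0}{\theta_0^T\Pi^3\theta_0}.
\end{align*}
Since $\Pi$ tends to the projection $u_nu_n^T$, the ratio tends to $1/n^2$ when $u_n^T\theta_0\neq0$. Otherwise $\theta_0^T\Sigma^{-1}\theta_0$ and $\theta_0^T\Sigma^{-3}\theta_0$ are positive constants, while $\Tr\Sigma^{-1}\to\infty$.

(iii) Assumption \ref{a:kernel} is clear. By \eqref{eq:ridge}, $\eta^*$ is the unique minimizer of $W$ and Assumption \ref{a:hess} holds. It remains to find $K$. Let $\mu_i$ be the eigenvalues of $\sigma^2G^{-1}$, and let $x_i$ be the coordinates of $\hat\theta$ in a corresponding orthonormal eigenbasis. The derivative of \eqref{eq:Feb} or \eqref{eq:Fsy} has the sign of
\begin{align*}
\sum_{i=1}^n\omega_i(\eta+\mu_i-x_i^2),
\end{align*}
where the weights $\omega_i$ sum to one and are proportional to $(\eta+\mu_i)^{-2}$ for EB and to $\mu_i(\eta+\mu_i)^{-3}$ for SURE. The ratio of any two weights is at most $\cond(G)^4$, so $\omega_i\geq1/(n\cond(G)^4)$. The derivative is therefore positive for $\eta>\|\hat\theta\|^2$, and negative for
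\begin{align*}
\eta<\frac{\|\hat\theta\|^2}{n\cond(G)^4}-\max_i\mu_i.
\end{align*}
These two thresholds tend in probability to $b=\|\theta_0\|^2$ and $a=b/(n\cond(\Sigma)^4)>0$. With probability tending to one, a minimizer thus exists, and every minimizer lies in $K=[a/2,2b]$. \hfill$\blacksquare$

\section*{APPENDIX B}
\setcounter{subsection}{0}

\subsection{Reduction of the Cost Functions}

\begin{lemma}[\cite{MCL2018}]\label{l:red}
{\it The differences $\F_{\EB}-\Fb_{\EB}$ and $\F_{\Sy}-\Fb_{\Sy}/N$ do not depend on $\eta$.}
\end{lemma}

\noindent{\it Proof.}
We have $Q\Phi=\Phi SG$, and $Q$ is multiplication by $\sigma^2$ on $\ker\Phi^T$. So $Q$ is similar to $\operatorname{diag}(SG,\sigma^2I_{N-n})$. Writing $Y=\Phi\hat\theta+r$, where $\Phi^Tr=0$, we also get $Q^{-1}Y=\Phi G^{-1}S^{-1}\hat\theta+r/\sigma^2$. Hence
\begin{align*}
Y^TQ^{-1}Y&=\hat\theta^TS^{-1}\hat\theta+\|r\|^2/\sigma^2,\\
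\det Q&=\sigma^{2(N-n)}\det G\,\det S,\\
\|Q^{-1}Y\|^2&=\hat\theta^TS^{-1}G^{-1}S^{-1}\hat\theta+\|r\|^2/\sigma^4,\\
\Tr Q^{-1}&=\Tr(G^{-1}S^{-1})+(N-n)/\sigma^2.
\end{align*}
The first two identities give the claim for EB. The last two give it for SURE, because $\Phi P\Phi^TQ^{-1}=I_N-\sigma^2Q^{-1}$ implies $\F_{\Sy}=\sigma^4\|Q^{-1}Y\|^2-2\sigma^4\Tr Q^{-1}+2N\sigma^2$. \hfill$\blacksquare$

\end{document}
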